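# The Worst-Case Error of Latent Semantic Indexing from Optimally Chosen Unscaled Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Semantic Indexing (LSI) can be accelerated by computing the rank $k$ truncated SVD of only $s$ of the $n$ columns of the data matrix, taken without rescaling. Zhang and Zhu analysed this method for the $s$ longest columns, which leaves open how much a better choice could gain. We study the worst-case ratio $\rho$ between the squared Frobenius error of the *best* choice of at most $s$ unscaled columns and that of exact LSI. Let $J=\big(\sqrt{s(n-k)}+\sqrt{k(n-s)}\big)^2/(s-k)^2$. We prove that $\rho-1$ is within an absolute constant factor of $\min\{k,J-1\}$ for all $1\le k\le s<n$, and that $\rho/J\to1$ whenever $J/k\to0$. The main contribution is the lower bound. Its proof also shows that the Marcus–Spielman–Srivastava bound for subset selection is asymptotically exact whenever $(s-k)^2/(n-k)\to\infty$.

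## 1 Introduction

A text collection is commonly stored as a matrix $A\in\mathbb R^{m\times n}$ with one row per document and one column per term. LSI replaces $A$ by its best rank $k$ approximation $A_k$, obtained from the truncated Singular Value Decomposition (SVD).

To reduce the cost, Zhang and Zhu [16] form a *sketch* $S$ from the $s$ longest columns of $A$ and project $A$ on to the top $k$ left singular vectors of $S$. They show that the squared error exceeds the optimum by at most $2\sqrt k(1-p)\|A\|_F^2$, where $p=\|S\|_F^2/\|A\|_F^2$. In contrast to sampling methods, their sketch is a plain sub-matrix: no column is repeated or rescaled.

One might expect a more careful choice of columns to make this method nearly optimal. Suitable *rescaled* columns achieve the error ratio $1+O(\sqrt{k/s})$ when $s\gg k$ [4], and searching the *span* of suitable columns achieves $1+O(k/s)$ [2]. Neither bound depends on $n$.

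In this paper, we show that the plain sub-matrix behaves very differently. Let $\rho$ be the worst-case error ratio when at most $s$ columns are chosen with full knowledge of $A$ and unlimited computation, and put

$$J=\left(\frac{\sqrt{s(n-k)}+\sqrt{k(n-s)}}{s-k}\right)^2 , \tag{1}$$

with $J=\infty$ if $s=k$. The number $1/J$ is the lower edge of Wachter's law in random matrix theory [14]. We prove that for an absolute constant $c>0$ and all $1\le k\le s<n$,

$$1+c\min\{k,J-1\}\ \le\ \rho\ \le\ \min\{k+1,J\} , \tag{2}$$

and that $\rho=(1-o(1))J$ whenever $J=o(k)$. For example, if $n=3k$ and $s=2k$, then $\rho\to9$ as $k\to\infty$, although two thirds of the columns are kept. Furthermore, the coefficient $2\sqrt k$ of [16] can be replaced by $1$, while for $k\geq2$ no choice of unscaled columns brings it below $1-1/k$.

Section 2 collects notation and known results. Section 3 constructs the hard matrices, and Section 4 analyses them. Section 5 evaluates the bounds in examples. Section 6 compares them with earlier work, and Section 7 concludes.

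## 2 Preliminary

We write $|\cdot|$ for the length of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

A *sketch* of $A$ is a sub-matrix $S$ consisting of at least one and at most $s$ of its columns. Let $P_S$ project orthogonally on to the leading $\min\{k,\operatorname{rank}S\}$ left singular vectors of $S$. All our bounds hold however ties between singular values are broken. Define

$$\operatorname{err}(S)=\|A-P_SA\|_F^2,\qquad \operatorname{opt}=\|A-A_k\|_F^2,\qquad \rho=\sup_A\min_S\frac{\operatorname{err}(S)}{\operatorname{opt}} ,$$

where $A$ ranges over real matrices with $n$ columns and rank greater than $k$.

Let $d=n-s$ be the number of discarded columns and $t=s-k$ the oversampling, so that $n=k+d+t$. Then $J=J(k,d,t)$ satisfies

$$J=\frac{\big(\sqrt{(k+t)(d+t)}+\sqrt{kd}\big)^2}{t^2},\qquad J-1=\frac{\big(\sqrt{(k+t)d}+\sqrt{k(d+t)}\big)^2}{t^2}. \tag{3}$$

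Hence $J$ is symmetric and increasing in $k,d$ and decreasing in $t$, while $J/k$ and $(J-1)/k$ are decreasing in $k$. Moreover,

$$k\omega\le J\le n\omega,\qquad\text{where }\ \omega=\frac{(\sqrt{d+t}+\sqrt d)^2}{t^2}\ge\frac{d+t}{t^2}, \tag{4}$$

$$J-1\le\frac{4kd}{t^2}+\frac{2(k+d)}t . \tag{5}$$

Let $V_R$ denote the rows of a matrix $V$ indexed by $R$. The *subset selection constant* is

$$\Gamma(k,d,t)=\sup_{V\in\mathbb R^{n\times k},\ V^TV=I}\ \ \min_{|R|=s}\ \frac1{\lambda_{\min}(V_R^TV_R)} .$$

For fixed $n$ and $k$ it is non-increasing in $s$, and it is infinite for $t=-1$. If $[V\ W]$ is an orthogonal matrix and $T$ is the complement of $R$, then

$$\lambda_{\min}(V_R^TV_R)=1-\|V_T\|_2^2=\lambda_{\min}(W_TW_T^T). \tag{6}$$

By the Schur–Horn theorem [9], there is a $V$ whose rows all have squared length $k/n$. For this $V$, the quantity (6) is at most $s/n$ by taking the trace, and at most $1-k/n$ by considering one row of $V_T$. Therefore, for $k,d\ge1$ and $t\ge0$,

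$$\Gamma(k,d,t)\ge\frac n{\min\{k,d\}+t}=1+\frac{\max\{k,d\}}{\min\{k,d\}+t}. \tag{7}$$

We use three further known results.

**Fact 1** ([5]). Every matrix has $k$ columns such that projecting on to their span gives squared error at most $(k+1)\operatorname{opt}$.

**Fact 2** ([12, Theorem 5.1]). If $W\in\mathbb R^{n\times N}$ has orthonormal columns and $d\le N$, then some set $T$ of $d$ rows satisfies
$$\lambda_{\min}(W_TW_T^T)\ge\big(\sqrt{N(n-d)}-\sqrt{d(n-N)}\big)^2/n^2 .$$

For $N=n-k$ the right side equals $1/J$, so (6) gives $\Gamma\le J$.

**Fact 3** (the matrix beta law [13, Section 3.3]). Let $B$ be an $h\times\ell$ block of a uniformly random orthogonal matrix of order $\ell+h+t$, where $\ell\le h$ and $t\ge0$. The unordered eigenvalues of $I-B^TB$ have a density on $(0,1)^\ell$ of the form

$$f(\lambda)\ \propto\ \prod_i\lambda_i^{(t-1)/2}(1-\lambda_i)^{(h-\ell-1)/2}\prod_{i<j}|\lambda_i-\lambda_j| . \tag{8}$$

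## 3 Construction

Our hard matrix has $k+1$ rows, so LSI must give up exactly one direction. It consists of two blocks:

1. a small block of $q$ nearly dependent columns, which contains the cheap direction but incurs a large error if any of its columns is omitted;
2. a large block, in which every direction is expensive but every sketch makes some direction look cheap.

A sketch therefore either damages the first block or gives up the wrong direction. Figure 1 gives the details. Zero rows can be appended to reach any $m\ge k+1$.

---

**Input:** integers $2\le q\le k\le s<n$, and a number $L$ with $1<L<\min\{q,\ \Gamma(k-q+1,d,t-1)\}$.

**Output:** $A\in\mathbb R^{(k+1)\times n}$.

- Choose $V\in\mathbb R^{(n-q)\times(k-q+1)}$ with $V^TV=I$ and $L\,\lambda_{\min}(V_R^TV_R)<1$ for all $|R|\le s-q$.
- Choose $\Lambda\ge L$ so large that $q/\big(1+(q-1)/\Lambda\big)\ge L$.
- Let $H$ be the symmetric $q\times q$ matrix with eigenvalue $1$ on the all-ones vector and $\sqrt\Lambda$ on its orthogonal complement.
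- Return $A=\begin{pmatrix}H&0\\0&\sqrt L\,V^T\end{pmatrix}$.

**Figure 1. A matrix with no good sketch.**

---

The first step is possible by the definition of $\Gamma$. Most of the work lies in showing that $\Gamma$ is large.

## 4 Analysis

### 4.1 Error Bound

The error of the best sketch is governed by the smaller of $k+1$ and $J$, in the following sense.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $1\le k\le s<n$.*

*(a) $1+c\min\{k,J-1\}\le\rho\le\min\{k+1,J\}$.*

*(b) If $s>k$, then $\rho\ge\big(1-23(J/k)^{1/5}\big)J$.*

*(c) $\rho\ge\min\{k,(n-k)/(s-k)\}$. For fixed $k$ and $s$, $\rho\to k+1$ as $n\to\infty$.*

Here we bound $\rho$ from both sides in terms of $\Gamma$. We then estimate $\Gamma$ in Section 4.2 and assemble the proof in Section 4.3.

**Lemma 1.** *The matrix of Figure 1 has $\operatorname{opt}=1$, and each of its sketches has $\operatorname{err}(S)\ge L$. Consequently, for $2\le q\le k$,*

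$$\rho\ge\min\{q,\ \Gamma(k-q+1,d,t-1)\}. \tag{9}$$

*Proof.* The squared singular values of $A$ are $\Lambda$, $L$ and $1$, with multiplicities $q-1$, $k-q+1$ and $1$. Thus $\operatorname{opt}=1$.

Suppose that $S$ omits column $i\le q$. The vector $y=(H^{-1}e_i,0)$ satisfies $A^Ty=e_i$, so it is orthogonal to every column of $S$. Hence

$$\operatorname{err}(S)\ge\frac{|A^Ty|^2}{|y|^2}=\frac q{1+(q-1)/\Lambda}\ge L. \tag{10}$$

Otherwise $SS^T=\operatorname{diag}(H^2,\ LV_R^TV_R)$ with $|R|\le s-q$. The second block has an eigenvalue below $1$, and the first does not. So the eigenspace of the smallest eigenvalue lies in the second block. Since $P_S$ retains at most $k$ leading eigenvectors out of $k+1$, it annihilates a unit vector $y$ in this eigenspace. Then $\operatorname{err}(S)\ge|A^Ty|^2=L$.

Letting $L$ increase to its upper limit gives (9). □

**Lemma 2.** *$\rho\le\Gamma(k,d,t)$.*

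*Proof.* Let $V$ hold the top $k$ right singular vectors of $A$. Let $S$ consist of the columns indexed by a set $R$ with $\gamma=\lambda_{\min}(V_R^TV_R)>0$. It suffices to show that $\operatorname{err}(S)\le\operatorname{opt}/\gamma$.

Put $C=AA^T$ and $M=SS^T\preceq C$, and let $X$ be the top left singular subspace of $A$ corresponding to $V$. For $x\in X$, the vector $A^Tx$ lies in the range of $V$, so $x^TMx\ge\gamma\,x^TCx$. In particular the range $Y$ of $P_S$ has dimension $k$. Choose principal vectors [7], that is, orthonormal bases $(x_i)$ of $X$ and $(y_i)$ of $Y$ with $x_i^Ty_j=\delta_{ij}\cos\theta_i$ and $0\le\theta_i\le\pi/2$.

Fix an index with $\theta_i>0$ and drop the subscript. Write $y=x\cos\theta+w\sin\theta$ and $x=y\cos\theta+z\sin\theta$, with unit vectors $w\perp X$ and $z\perp Y$. Set

$$\alpha=x^TCx,\quad\beta=w^TCw,\quad\mu=y^TMy,\quad g=\alpha\sin^2\theta+\beta\cos^2\theta .$$

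Since $y^TMz=0$ and $z^TMz\le\mu$, we have $\mu\ge x^TMx\ge\gamma\alpha$. The vector $b=\beta\cos\theta\,x+\alpha\sin\theta\,w$ lies in the span of $y,z$ and satisfies $y^Tb=g$. Using $x^TCw=0$, we get

$$\gamma\alpha g^2\le\mu g^2\le b^TMb\le b^TCb=\alpha\beta g .$$

As $\alpha>0$, it follows that $g\le\beta/\gamma$.

The vectors $w_i$ are orthonormal and orthogonal to $X$, so $\sum_i\beta_i\le\operatorname{opt}$. Summing over the indices with $\theta_i>0$ gives

$$\operatorname{err}(S)-\operatorname{opt}=\sum_i\big(x_i^TCx_i-y_i^TCy_i\big)=\sum_i(g_i-\beta_i)\le(1/\gamma-1)\operatorname{opt}.\qquad\square$$

### 4.2 Subset Selection

We now show that Fact 2 is nearly attained over a wide range of parameters.

**Theorem 2.** *Let $k,d,t\ge1$ and $\tau=\min\{n-k,\ \ln\binom ns\}/t^2$. Then*

$$\big(1-22\,\tau^{1/5}\big)J\le\Gamma(k,d,t)\le J. \tag{11}$$

The idea is to take $V$ at random. A fixed set of rows beats $1/J$ appreciably only with probability exponentially small in $t^2$, which allows a union bound over all sets.

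**Lemma 3.** *Let $k,d\ge1$, $t\ge2$ and $0<\varepsilon\le1$. If $\ln\binom nd<\varepsilon^4t^2/768$, then $\Gamma(k,d,t)\ge J/(1+3\varepsilon)$.*

*Proof.* Let $\ell=\min\{k,d\}$, $h=\max\{k,d\}$ and

$$z_\pm=\Big(\sqrt{(\ell+t)(h+t-1)}\pm\sqrt{(\ell+1)h}\Big)^2\Big/n^2 .$$

Then $z_+\le1$ by the Cauchy–Schwarz inequality, and

$$z_-=\frac1{J(\ell+1,h,t-1)}\le\frac1J,\qquad n^2z_-z_+=(t-1)^2. \tag{12}$$

Since $2(h+t-1)\ge\ell+t$ and $2h\ge\ell+1$, the cross term in $n^2z_+$ is at least $(\ell+t)(\ell+1)$. Hence $z_+\ge(\ell+t)/n$, and (7) gives $\Gamma\ge1/z_+$. This proves the lemma if $z_+<(1+3\varepsilon)z_-$. From now on assume that $z_+\ge(1+3\varepsilon)z_-$.

Let $V$ be the first $k$ columns of a uniformly random orthogonal matrix, and fix a set $T$ of $d$ rows. Transposing the block if necessary and applying Fact 3, we get

$$F(x):=\Pr\big[1-\|V_T\|_2^2\ge x\big]=\int_{[x,1]^\ell}f .$$

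For $0<z<x<1$, define

$$v(\lambda)=\frac{\lambda(1-\lambda)}{\lambda-z}=\frac{z(1-z)}{\lambda-z}+1-z-\lambda,\qquad D=-\frac1f\sum_i\partial_i\big(v(\lambda_i)f\big).$$

As a function of $\lambda_i\in[x,1]$, the product $v(\lambda_i)f$ is absolutely continuous and vanishes at $1$, because its exponent of $1-\lambda_i$ is at least $1/2$. Integrating each term in its own variable therefore gives

$$-v(x)F'(x)=\int_{[x,1]^\ell}Df. \tag{13}$$

To compute $D$, put $m_j=\sum_i(\lambda_i-z)^{-j}$ and $\kappa=t-1-(t+h-\ell-2)z$. The three contributions to $-D$ are

$$\begin{aligned}
\sum_iv'(\lambda_i)&=-z(1-z)m_2-\ell,\\
\sum_{i<j}\frac{v(\lambda_i)-v(\lambda_j)}{\lambda_i-\lambda_j}&=-\frac{z(1-z)}2(m_1^2-m_2)-\frac{\ell(\ell-1)}2,\\
\sum_iv(\lambda_i)\Big(\frac{t-1}{2\lambda_i}-\frac{h-\ell-1}{2(1-\lambda_i)}\Big)&=\frac\kappa2m_1-\frac{\ell(t+h-\ell-2)}2 .
\end{aligned}$$

Adding them, using $m_2\ge m_1^2/\ell$, and minimising over $m_1$, we get

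$$\begin{aligned}
D&=\frac{z(1-z)}2(m_1^2+m_2)-\frac\kappa2m_1+\frac{\ell(h+t-1)}2\\
&\ge\frac\ell{\ell+1}\cdot\frac{4(\ell+1)(h+t-1)z(1-z)-\kappa^2}{8z(1-z)}\\
&=\frac\ell{\ell+1}\cdot\frac{n^2(z-z_-)(z_+-z)}{8z(1-z)} .
\end{aligned} \tag{14}$$

The last equality follows by comparing coefficients in $z$.

Now take $z=(1+\varepsilon)z_-$ and $(1+2\varepsilon)z_-\le x<(1+3\varepsilon)z_-$. Then

$$\frac{x-z}x\ge\frac\varepsilon3,\qquad\frac{z-z_-}z\ge\frac\varepsilon2,\qquad\frac{z_+-z}{z_+}\ge\frac\varepsilon2 .$$

Combining (13) and (14), we obtain

$$-\frac{F'(x)}{F(x)}\ge\frac{n^2(x-z)(z-z_-)(z_+-z)}{16xz}\ge\frac{\varepsilon^3n^2z_+}{192}.$$

Integrating over this interval of length $\varepsilon z_-$ and applying (12) yields

$$F\big((1+3\varepsilon)z_-\big)\le e^{-\varepsilon^4(t-1)^2/192}\le e^{-\varepsilon^4t^2/768}.$$

By the union bound, some $V$ satisfies $1-\|V_T\|_2^2<(1+3\varepsilon)/J$ for all $\binom nd$ sets $T$. The lemma follows from (6). □

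*Proof of Theorem 2.* The upper bound is Fact 2. Put $\varepsilon=(1600\tau)^{1/5}$. Since $5\varepsilon\le22\tau^{1/5}$, it suffices to prove $\Gamma\ge(1-5\varepsilon)J$. We may assume $\varepsilon<1/5$, which forces $t\ge2$.

If the minimum defining $\tau$ is $\ln\binom ns$, then Lemma 3 applies directly. Otherwise $N:=d+t=\varepsilon^5t^2/1600$. Every integer $n_0$ with $N<n_0\le2N/\varepsilon^2$ satisfies

$$\ln\binom{n_0}d\le N\ln\frac{en_0}N\le N\ln\frac{2e}{\varepsilon^2}\le\frac{2N}\varepsilon<\frac{\varepsilon^4t^2}{768},$$

so Lemma 3 applies to $(n_0-N,d,t)$. This settles the case $n\le2N/\varepsilon^2$.

For larger $n$, take $n_0=\lceil N/\varepsilon\rceil$, $k_0=n_0-N$ and $j=\lfloor n/n_0\rfloor$. Then $k_0\ge(1-\varepsilon)n_0$ and $j\ge(1-\varepsilon)n/n_0$.

Given $W\in\mathbb R^{n_0\times N}$ with orthonormal columns, stack $j$ copies of $W/\sqrt j$ and $n-jn_0$ zero rows. The result again has orthonormal columns. Any $d$ linearly independent rows of it come from $d$ different rows of $W/\sqrt j$. Applying (6), Lemma 3 and (4), we get

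$$\Gamma(k,d,t)\ge j\,\Gamma(k_0,d,t)\ge\frac{jk_0\,\omega}{1+3\varepsilon}\ge\frac{(1-\varepsilon)^2n\omega}{1+3\varepsilon}\ge(1-5\varepsilon)J.\qquad\square$$

A weaker estimate holds without any restriction on $\tau$.

**Lemma 4.** *There is an absolute constant $c_1>0$ such that $\Gamma(k,d,t)-1\ge c_1\min\{k,J-1\}$ for all $k,d\ge1$ and $t\ge0$.*

*Proof.* If $\min\{k,d\}\le t$, then (5) and (7) give $J-1\le8\max\{k,d\}/t\le16(\Gamma-1)$.

Otherwise (5) gives $J-1\le8kd/t^2$, and (7) gives $\Gamma\ge3/2$, so that $\Gamma-1\ge\Gamma/3$. Let $N=d+t$, $K=44^5$ and $t_1=\max\{t,\lceil\sqrt{KN}\rceil\}$. If $t_1<N$, then monotonicity in $s$, Theorem 2 and (4) give

$$\Gamma(k,d,t)\ge\Gamma(k,N-t_1,t_1)\ge\tfrac12J(k,N-t_1,t_1)\ge\frac{kN}{2t_1^2}.$$

If $t_1\ge N$, the same final bound follows from $\Gamma\ge k/N$, a consequence of (7). Since $t_1^2\le\max\{t^2,4KN\}$, we conclude that $\Gamma\ge\min\{(J-1)/16,\ k/(8K)\}$. □

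### 4.3 Proof of Theorem 1

*Part (a).* The upper bounds follow from Fact 1 and from Lemma 2 with Fact 2.

For the lower bound with $k\ge2$, apply (9) with $q=\lceil k/2\rceil+1$. Then $q-1\ge k/2$ and $k':=k-q+1\ge k/3$. If $t=0$ we get $\rho\ge q$. If $t\ge1$, then $J(k',d,t-1)-1\ge(J-1)/3$ by the monotonicity properties of (3), and Lemma 4 gives

$$\rho-1\ge\min\Big\{\frac k2,\ \frac{c_1}3\min\{k,J-1\}\Big\}.$$

For $k=1$, let $\eta=d/(n-1)$ and choose $\psi\in(0,\pi/4)$ with $\tan2\psi=2/\eta$. Put $a_\pm=(\cos\psi,\pm\sin\psi)^T$. Let $A$ have one column $a_+$ and $n-1$ columns $a_-/\sqrt{n-1}$. Then $AA^T=\operatorname{diag}(1+\phi,1-\phi)$ with $\phi=\cos2\psi\ge\eta/\sqrt5$.

Every sketch has $SS^T=\mu_+a_+a_+^T+\mu_-a_-a_-^T$, where either $\mu_+=0$, or $\mu_+=1$ and $\mu_-\le1-\eta$. Its leading eigenvector makes an angle $\theta$ with the first axis, where

$$|\tan2\theta|=\frac{|\mu_+-\mu_-|}{\mu_++\mu_-}\tan2\psi\ge1 .$$

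Thus $\operatorname{err}(S)-\operatorname{opt}=\phi(1-\cos2\theta)\ge\eta/8$, while $\operatorname{opt}\le1$. If $t\le d$ then $\eta\ge1/2$. If $t>d$, then (5) gives $J-1\le8d/t\le16\eta$. In both cases $\rho-1\ge\min\{1,J-1\}/128$.

*Part (b).* We may assume that $\delta:=J/k<23^{-5}$. Take $q=\lceil J\rceil$, so that $2\le q\le k$ and $k'=k-q+1\ge(1-\delta)k$. By (4), $\delta\ge(d+t)/t^2>1/t$, and hence $t-1\ge(1-\delta)t$. The triple $(k',d,t-1)$ therefore has $\tau\le\delta/(1-\delta)^2$ and $J(k',d,t-1)\ge(1-\delta)J$. Applying (9) and Theorem 2, we get

$$\rho\ge\Big(1-22\,\delta^{1/5}(1-\delta)^{-2/5}\Big)(1-\delta)J\ge\big(1-23\,\delta^{1/5}\big)J .$$

*Part (c).* The inequality is trivial for $k=1$. For $k\ge2$, take $q=k$ in (9) and note that $\Gamma(1,d,t-1)\ge(d+t)/t$, by (7) if $t\ge1$ and by definition if $t=0$.

For the limit, take $H$ as in Figure 1 with $q=k+1$ and any $\Lambda>1$. Form $A$ by replacing the last column of $H$ with $n-k$ copies of it, each divided by $\sqrt{n-k}$. Then $AA^T=H^2$ and $\operatorname{opt}=1$. Put $\xi=(k+1)/(1+k/\Lambda)$.

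As in (10), a sketch that omits one of the first $k$ columns has error at least $\xi$. For every other sketch, $SS^T$ is within $s\Lambda/(n-k)$, in spectral norm, of the fixed rank $k$ matrix contributed by those $k$ columns. So $P_S$ converges uniformly to the projector on to their span, whose error is $\xi$. Letting $n\to\infty$ and then $\Lambda\to\infty$, and using part (a), completes the proof. □

### 4.4 Column Lengths

We now return to the additive form of the bound in [16].

**Theorem 3.** *Let $p$ be the share of $\|A\|_F^2$ held by the $s$ longest columns. Their sketch satisfies*

$$\operatorname{err}(S)\le\operatorname{opt}+(1-p)\|A\|_F^2. \tag{15}$$

*Conversely, let $2\le k\le s<n$ and $0\le C<\min\big\{1,\ (1-\frac1k)\frac{n-k}{n-s}\big\}$. Then there is a matrix for which every sketch has $\operatorname{err}(S)>\operatorname{opt}+C(1-p)\|A\|_F^2$.*

*Proof.* The projector $P_S$ is optimal for $S$, so the retained columns contribute at most $\operatorname{opt}$ to the error. Each discarded column contributes at most its squared length. This proves (15).

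For the converse, use Figure 1 with $q=k$, with $V$ the normalised all-ones vector, and with $1<L<\min\{k,(n-k)/t\}$. Discarding $d$ columns of the second block loses mass $Ld/(n-k)$, so $(1-p)\|A\|_F^2\le Ld/(n-k)$. By Lemma 1, every sketch satisfies

$$\frac{\operatorname{err}(S)-\operatorname{opt}}{(1-p)\|A\|_F^2}\ge\Big(1-\frac1L\Big)\frac{n-k}{n-s}.$$

The right side exceeds $C$ once $L$ is close to its upper limit. □

In particular, when $n-k\le k(s-k)$, the coefficient $1$ attained by the longest columns cannot be improved by any choice of unscaled columns.

Large error ratios also persist after the columns have been normalised.

**Proposition 1.** *Let $3\le k\le s<n$ and $1<L<\min\{k-1,(n-k)/(s-k+1)\}$. There is a matrix with $n$ columns of equal length such that every selection of at most $s$ columns, repetitions allowed, has error at least $L\cdot\operatorname{opt}>0$.*

*Proof.* Take $H$ as in Figure 1 with $q=k-1$. Its columns have a common length $r$, which tends to infinity with $\Lambda$. Let $v\in\mathbb R^{n-k+1}$ be a unit vector with at most one zero entry, whose other entries have equal magnitude and sum to zero. Put $g_j=\sqrt{r^2-Lv_j^2}$, so that $g\perp v$.

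Use the two rows $g^T$ and $\sqrt L\,v^T$ as the second block. All columns now have length $r$. For large $\Lambda$ we have $|g|^2\ge L$, and so $\operatorname{opt}=1$.

If a column of $H$ is omitted, then (10) applies. Otherwise the first block of $SS^T$ is at least $I$, while the last diagonal entry is at most $L(s-k+1)/(n-k)<1$. As in Lemma 1, $P_S$ annihilates a unit vector in the second block, at a cost of at least $L$. □

## 5 Examples

The experiment in [16] uses $n=62061$, $k=20$ and $s=n/10$. With $s=6206$, parts (a) and (c) of Theorem 1 give

$$10.02\le\rho\le11.18 .$$

So there are matrices of that size on which every choice of columns has ten times the optimal squared error. This is a worst-case statement and does not conflict with the good behaviour reported for that particular corpus.

For $s=2k$ and $n=3k$ we have $J=9$, so both $\rho$ and $\Gamma$ tend to $9$ as $k\to\infty$. The earlier lower bound on $\Gamma$ discussed below tends to $2$.

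For $n=2k$ and $\sqrt k\ll t\ll k$, both $\rho$ and $\Gamma$ are asymptotic to $4k^2/t^2$. The ratio is then unbounded even though more than half of the columns are kept.

## 6 Related Work

Drineas et al. analysed the truncated SVD of columns sampled by squared length and then rescaled [6]. Their guarantee is additive. For columns of equal length their rescaling is a common factor, so Proposition 1 applies to every outcome of that algorithm. Cohen et al. obtained the ratio $1+\varepsilon$ from $O(k/\varepsilon^2)$ columns with more carefully chosen weights [4]. Theorem 1 quantifies what is lost when the weights are removed.

Deshpande et al. proved that $k+1$ is the optimal ratio for $k$ columns [5], and our block $H$ is a version of their simplex example. Boutsidis et al. [2] and Guruswami and Sinop [8] showed that the optimal ratio for $s\gg k$ is $1+\Theta(k/s)$ when the approximation may be chosen freely within the span of the sketch. Their lower bounds apply to $\rho$, but they tend to $1$ as $s/k$ grows. Upper bounds in terms of $\lambda_{\min}(V_R^TV_R)$ are standard for projection on to the span [3], and Lemma 2 is a counterpart for the truncated SVD.

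Avron and Boutsidis studied the subset selection problem behind $\Gamma$ [1]. Marcus, Spielman and Srivastava proved Fact 2 [12], and Xie and Xu gave a slightly stronger bound together with a polynomial-time algorithm [15]. Kozyrev and Osinsky list $(n-k+1)/(s-k+1)$ as the best known lower bound [11]. In the last example of Section 5 this is about $k/t$, whereas Theorem 2 gives $4k^2/t^2$.

The idea of proving sharpness by random matrices and large deviations is due to Srivastava, as reported in [12]. That argument concerns, in our notation, the limit $n\gg n-k$ with $t/(n-k)$ fixed. Theorem 2 is non-asymptotic, covers every ratio $k/n$, and is sharp as soon as $t\gg\sqrt{n-k}$. The integration by parts in (13) is the loop equation technique of random matrix theory [10], used here with its boundary term.

## 7 Conclusions

We have determined the worst-case excess error ratio of LSI from the best unscaled column sketch, up to an absolute constant for all $1\le k\le s<n$. When $J=o(k)$, the ratio itself is asymptotically $J$. Better column selection alone therefore cannot give the method of [16] the guarantees that rescaling provides.

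The numerical constants in Theorems 1(b) and 2 have not been optimised, and they make those bounds informative only for very large parameters. The exact leading constant of $\rho$ when $J$ is at least of order $k$ remains open in general.
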